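# Can Deep Networks Prefer Their Subnetworks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network has proximity bias toward a subnetwork if, for an open set of targets, the distance to the target has a local minimizer that the subnetwork can compute. Ribot, Alexandr and Seigal ruled this out for multilayer perceptrons with analytic non-polynomial activations. For polynomial activations, they conjectured that a subnetwork of smaller dimension is never preferred. We disprove the conjecture. With the activation $t^3$, an open set of targets can have all its global minimizers in a subnetwork of roughly half the dimension. We also extend their theorem beyond analytic activations. For input densities with convex support, no subnetwork is preferred in ELU, softsign or squared ReLU networks of any depth, or in ReLU networks with up to three hidden layers.

## 1 Introduction

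Fix an architecture and let $\mathcal F$ be its neural model, the set of functions it computes. Switching off some hidden neurons leaves a submodel $\mathcal F'\subseteq\mathcal F$. If the points of $\mathcal F$ closest to a target lie in $\mathcal F'$, those neurons can be pruned at no cost. We ask whether this can happen for an open set of targets. This is the question of *proximity bias*, posed by Ribot, Alexandr and Seigal (2026), whose paper we cite as [RAS].

In a shallow network, a spare neuron can be switched on with either sign, in directions that span the ambient space. A local minimizer therefore lies in $\mathcal F'$ only when the target does [RAS, Theorem 3.4]. For deep networks, [RAS, Theorem 3.15] excludes proximity bias when the activations are analytic and that of the spare neuron is not a polynomial. For polynomial activations, [RAS, Conjecture 3.16] predicts no proximity bias whenever $\dim\mathcal F'<\dim\mathcal F$.

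The plane cusp $\{(t^2,t^3)\}$ suggests how the prediction can fail, since its tip is the nearest point for an open set of targets. We show that a last hidden layer with two cubic neurons creates cusps where the two pre-activations share all but one of their roots. The earlier layers need to compute the shared factor only once, so these cusps lie in a much smaller subnetwork.

### 1.1 Summary of contributions

For polynomial activations, we disprove the conjecture with explicit five-layer networks (Theorem 3.2) and with networks whose only activation is $t^3$ (Theorem 3.4). The bias holds for global minimizers and for every inner product. The examples also show that the degree threshold of [RAS, Proposition 3.14] is optimal up to a constant factor. In the other direction, we prove the conjecture for a nonlinear first layer that is no wider than the input (Proposition 3.6).

For non-polynomial activations, Theorem 4.1 extends the no-bias statement of [RAS, Theorem 3.15] to non-analytic activations and to input measures without a density. Under the hypotheses of that theorem and more generally, it also shows that the exceptional targets have probability zero under every nondegenerate Gaussian measure.

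### 1.2 Related work

**Subnetworks and critical points.** Subnetworks of polynomial networks give critical points of the loss for open sets of targets (Shahverdi et al., 2026; Kohn et al., 2026). For a shallow network of width two, Grill et al. (2026) show that proportional neurons even give local minima in parameter space. These are not local minima in function space unless the loss vanishes. Our minimizers are global, so they are minimizers in both spaces. Graziani (2026) constructs singular points of neural models away from subnetworks; those examples are nodes.

**The value of a spare neuron.** Strict improvement from adding a neuron to a shallow network is studied by Dereich et al. (2023) and Jentzen and Riekert (2024). Do et al. (2024) use convex hulls to improve the empirical risk of a deep ReLU network with three inactive first-layer neurons. Our ReLU argument also works at the boundary of a convex hull, but with one neuron and the population risk.

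**Cusps and sums of powers.** Voronoi cells of plane curves, including cusps, are studied by Brandt and Weinstein (2019). Lemma B.3 uses the classical factorization of a sum of two cubes, as does Reznick (2020, Lemma 2.4 and Theorem 5.1). Lemma B.4 adapts the differential argument of Fröberg et al. (2012) to real-rooted polynomials. The limit of tangent spaces in Lemma B.2 follows the idea of the wing lemma of Whitney (1965).

## 2 Proximity bias

We use the framework of [RAS]. Let $\mathcal F'\subseteq\mathcal F$ be subsets of a real Hilbert space $\mathcal H$, and put $\ell_h(f)=\|h-f\|^2$. The *local Voronoi cell* $\operatorname{Vor}^{\rm loc}_{\mathcal F}(\mathcal F')$ consists of the targets $h$ for which $\ell_h|_{\mathcal F}$ has a local minimizer in $\mathcal F'$. There is *proximity bias* toward $\mathcal F'$ if this set has nonempty interior.

We say that there is *global proximity bias* toward $\mathcal F'$ if, for all $h$ in a nonempty open set, $\ell_h|_{\mathcal F}$ attains its minimum and every global minimizer lies in $\mathcal F'$. This implies proximity bias. It also passes to intermediate sets.

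**Remark 2.1.** Let $S\subseteq\mathcal F'\subseteq\mathcal F\subseteq\mathcal G$. If $\mathcal G$ has global proximity bias toward $S$, then $\mathcal F$ has global proximity bias toward $\mathcal F'$, with the same targets.

Our first criterion detects a set that extends to only one side of a subset.

**Proposition 2.2.** *Let $S\subseteq\mathcal G\subseteq\mathcal H$, $f_0\in\mathcal G$, $\nu\in\mathcal H$ and $\varepsilon>0$. Suppose that $f_0$ has a compact neighborhood in $\mathcal G$ each of whose points can be written as $f_0+\Delta+Q$ with*
$$f_0+\Delta\in S,\qquad \langle\nu,\Delta\rangle\le\varepsilon\|\Delta\|,\qquad \langle\nu,Q\rangle\le-10\varepsilon\|Q\|.$$
*Then $\mathcal G$ has global proximity bias toward $S$.*

*Proof idea.* For targets near $f_0+\tau\nu$ with $\tau>0$ small, deleting the term $Q$ decreases the loss.

The second criterion excludes proximity bias without using derivatives. A set is *meager* if it is a countable union of nowhere dense sets. By Baire's theorem, a meager subset of $\mathcal H$ has empty interior.

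**Proposition 2.3.** *Let $\mu$ be a finite Borel measure with compact support $X\subset\mathbb R^{d}$, and let $\Gamma\subseteq X$ be closed with $\mu(\Gamma)=0$. Let $\mathcal F'\subseteq\mathcal F\subseteq C(X;\mathbb R^{d'})$, where $\mathcal F'$ is a countable union of sets that are compact in the uniform norm. Suppose that for each $f\in\mathcal F'$ there are $g_j\in\mathcal F$ such that*

1. *$g_j\to f$ in $L^2(\mu)$, but $\inf_j\|g_j-f\|_\infty>0$;*
2. *for each neighborhood $E$ of $\Gamma$, we have $g_j=f$ on $X\setminus E$ for all large $j$.*

*Then $\operatorname{Vor}^{\rm loc}_{\mathcal F}(\mathcal F')$ is meager in $L^2(\mu;\mathbb R^{d'})$.*

*Proof idea.* Choose $f$ to minimize the loss outside a thin set $E$. Redefining the target on $E$ costs little in $L^2$, and can be done so that $g_j$ beats all competitors from a compact piece of $\mathcal F'$. Both criteria are proved in Appendix A.

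## 3 Polynomial Activations

A *multilayer perceptron (MLP)* with architecture $(d_0,\dots,d_L)$ and hidden activations $(\rho_1,\dots,\rho_{L-1})$ is a map
$$A_L\circ\rho_{L-1}\circ A_{L-1}\circ\dots\circ\rho_1\circ A_1 .$$
The maps $A_k:\mathbb R^{d_{k-1}}\to\mathbb R^{d_k}$ are affine, so all layers have biases. The activations are nonconstant and act coordinatewise. Making neurons inactive amounts to lowering the hidden widths.

In this section the activations are polynomials, and $\mathcal H=\operatorname{span}\mathcal F$ carries an arbitrary inner product. Full proofs are in Appendix B.

### 3.1 Two Cubic Neurons

Let $\mathcal P_r$ be the space of real polynomials of degree at most $r$ in one variable. For $r\ge3$, set
$$\mathcal G_r=\{c+z_1^3+z_2^3:\ c\in\mathbb R,\ z_1,z_2\in\mathcal P_r\}\subseteq\mathcal P_{3r}.$$
Consider an MLP with architecture $(1,\dots,2,1)$ and monomial activations. Suppose that the last activation is $t^3$ and the other degrees have product $r$. Its model lies in $\mathcal G_r$, because the output weights have real cube roots. The model contains every $(x+b)^{3r}$, so its span is $\mathcal P_{3r}$.

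Let $\Omega$ be the set of tuples $\sigma=(c,g,u_1,u_2)$ such that

- $c\in\mathbb R$, and $g$ is monic of degree $r-1$ with distinct real roots $\xi_1,\dots,\xi_{r-1}$;
- $u_1,u_2\in\mathcal P_1$ are linearly independent, and $w=u_1^3+u_2^3$ has degree $3$;
- $u_1u_2w$ does not vanish at any $\xi_i$.

This is an open semialgebraic subset of $\mathbb R^{r+4}$. For $\sigma\in\Omega$, put
$$f_\sigma=c+(gu_1)^3+(gu_2)^3=c+g^3w .$$

**Proposition 3.1.** *We have $\dim\mathcal G_r=2r+3$. For every nonempty open $U\subseteq\Omega$, the set $\mathcal G_r$ has global proximity bias toward $\{f_\sigma:\sigma\in U\}$.*

*Proof idea.* The common roots can be separated using $p\in\mathcal P_{r-2}$, through the identity
$$(gu_1+u_2^2p)^3+(gu_2-u_1^2p)^3=g^3w+3u_1u_2wg\,p^2+(u_2^6-u_1^6)\,p^3. \tag{1}$$
There is no term linear in $p$, and the quadratic term moves the slope at each $\xi_i$ in one direction only. The main work is to exclude other branches of $\mathcal G_r$ near $f_\sigma$, including those whose parameters diverge. Proposition 2.2 then applies.

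### 3.2 Preferred Subnetworks

**Theorem 3.2.** *Let $n,q\ge2$, and let $\mathcal F_m$ be the neural model with architecture $(1,n,m,4,2,1)$ and hidden activations $(t^n,t^q,t^2,t^3)$. Then*
$$\dim\mathcal F_m\le m(n+4)+11\qquad\text{and}\qquad\dim\mathcal F_{4q}=4qn+3 .$$
*Whenever $3q\le m'\le m$, the model $\mathcal F_m$ has global proximity bias toward $\mathcal F_{m'}$.*

*Proof idea.* The second layer computes a polynomial of degree $qn$ using $q$ neurons, and the third layer multiplies such polynomials in pairs. Four factors give an open set of pairs $(z_1,z_2)$. Three factors suffice for $(gu_1,gu_2)$, since one is shared.

**Corollary 3.3.** *Conjecture 3.16 of [RAS] is false. More precisely:*

1. *With activations $(t^{17},t^2,t^2,t^3)$, the model $(1,17,8,4,2,1)$ has dimension $139$. It has global proximity bias toward the submodel $(1,17,6,4,2,1)$, which has dimension at most $137$.*
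2. *A preferred submodel with a single inactive neuron can have arbitrarily large codimension.*
3. *There are preferred submodels with one inactive neuron in a layer $k$ such that $\dim\mathcal F'<\dim\mathcal F$ and $\deg\rho_k\ge\frac1{69}\dim\mathcal F'$, with $\deg\rho_k$ arbitrarily large.*

By [RAS, Proposition 3.14], the inequality $\deg\rho_k\ge\dim\mathcal F'$ excludes proximity bias. Part 3 shows that this threshold has the right order.

The failure of the conjecture does not depend on mixing activations.

**Theorem 3.4.** *For every $\varepsilon>0$, there is an MLP with all hidden activations equal to $t^3$ whose model $\mathcal F$ has global proximity bias toward a submodel $\mathcal F'$ with*
$$\dim\mathcal F'\le\left(\tfrac12+\varepsilon\right)\dim\mathcal F .$$
*The submodel is obtained by making a fraction at least $\frac12-\varepsilon$ of the neurons in one hidden layer inactive.*

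*Proof idea.* Split each of $z_1,z_2$ into $s$ factors. On the cusps, only $s+1$ of the $2s$ factors are distinct.

**Remark 3.5 (Finite data).** Any $3r+1$ or more distinct inputs define an inner product on $\mathcal P_{3r}$. Up to an additive constant, the sum of squared errors is the squared distance to the least-squares fit $h\in\mathcal P_{3r}$. The map from labels to $h$ is linear and surjective. Both theorems therefore apply to the mean-squared error, for an open set of labels.

### 3.3 Narrow Layers

In these examples the pruned layer is wider than the input, and the layers before it are wide. Given the second feature, the first is necessary.

**Proposition 3.6.** *Consider an MLP with polynomial activations of degrees $r_1,\dots,r_{L-1}$, and let $\mathcal F'$ have width $d_k-1$ in hidden layer $k$. Suppose that $r_k\ge2$, that $d_k\le d_0$, and that*
$$d_j\ge\binom{d_0+r_1\cdots r_j}{d_0}-1\qquad\text{for }1\le j<k .$$
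*Then there is no proximity bias toward $\mathcal F'$.*

For $k=1$, the only hypotheses are $r_1\ge2$ and $d_1\le d_0$. Unlike [RAS, Proposition 3.13], this places no bound on $\dim\mathcal F'$, so the later layers are arbitrary.

*Proof idea.* The active neurons of layer $k$ are constant along a complex curve in input space. On this curve, the spare neuron produces functions that no variation of the subnetwork can match.

## 4 Non-polynomial Activations

Let $\mu$ be a finite Borel measure on $\mathbb R^{d_0}$ whose support $X$ is compact and has at least two points. We take $\mathcal H=L^2(\mu;\mathbb R^{d_L})$. A Gaussian measure on $\mathcal H$ is *nondegenerate* if every nonzero continuous linear functional has positive variance.

**Theorem 4.1.** *Let $\mathcal F$ be the model of an MLP with continuous activations. Let $\mathcal F'$ have width $d_k-1$ in a hidden layer $k$ whose activation $\rho_k$ is not a polynomial. Assume one of the following.*

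- **(a)** *All activations are analytic, and no nonzero analytic function on $\mathbb R^{d_0}$ vanishes on $X$.*
- **(b)** *All activations are locally Lipschitz, and $\rho_{k+1},\dots,\rho_{L-1}$ have locally Hölder derivatives. Any two points of $X$ are joined by a rectifiable path in $X$.*
- **(c)** *The activation $\rho_k$ is constant on a half-line, and the boundary of the convex hull of $X$ is $\mu$-null. Either $k=1$, or $k=2$ and $\rho_1$ is convex.*

*Then $\operatorname{Vor}^{\rm loc}_{\mathcal F}(\mathcal F')$ is meager, so there is no proximity bias toward $\mathcal F'$. In cases (a) and (b), it is also null for every nondegenerate Gaussian measure.*

Case (a) includes the setting of [RAS, Theorem 3.15], since a nonzero analytic function vanishes only on a Lebesgue null set. Case (b) allows data on a connected compact submanifold. Case (c) requires nothing of the later activations beyond continuity.

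*Proof idea.* Cases (a) and (b) refine the constraint count in [RAS]. There are infinitely many independent constraints, so Hölder dependence on the parameters is enough. In case (c), the spare neuron creates a spike of fixed height at the edge of $X$, and Proposition 2.3 applies. See Appendix C.

**Corollary 4.2.** *Suppose that $\mu$ has a density and convex support.*

1. *Networks of any depth with activation ELU (with parameter $1$), softsign or squared ReLU have no proximity bias toward any subnetwork with an inactive hidden neuron.*
2. *ReLU networks have no proximity bias toward a subnetwork with an inactive neuron in the first, second or last hidden layer. With at most three hidden layers, this covers every hidden neuron.*

*Proof.* The activations in part 1 have locally Lipschitz derivatives, so (b) applies. For ReLU, use (c) when $k\le2$ and (b) when $k=L-1$. Further inactive neurons only shrink the local Voronoi cell. ∎

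## 5 Discussion

The geometry of a neural model can by itself favor a subnetwork of much smaller dimension. In our examples, the last layer creates the cusps, and an earlier layer needs fewer neurons to reach them. The computations in [RAS] cover $L\le4$ and hidden widths at most three, so they do not meet these examples.

Three questions remain open. Our counterexamples have one input and $L\ge5$, and we do not know whether the conjecture holds for $L=3$ or $L=4$. We also do not know whether the ratio $\frac12$ in Theorem 3.4 can be lowered. Finally, Theorem 4.1 does not cover the layers $3\le k\le L-2$ of a ReLU network.

**AI use statement.** This paper, including its proofs, was produced by an AI system. No step relies on numerical or symbolic software.

# Supplementary Materials

## A Proofs of Propositions 2.2 and 2.3

**Proof of Proposition 2.2.** Choose $\tau>0$ so small that the given neighborhood contains all points of $\mathcal G$ within distance $2\tau(\|\nu\|+\varepsilon)$ of $f_0$. Consider the open set of targets
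$$h=f_0+\tau(\nu+\zeta),\qquad\|\zeta\|<\varepsilon .$$
Every $f\in\mathcal G$ with $\ell_h(f)\le\ell_h(f_0)$ lies in the compact neighborhood, so $\ell_h|_{\mathcal G}$ attains its minimum.

Let $f=f_0+\Delta+Q$ be a minimizer. The inequality $\ell_h(f)\le\ell_h(f_0)$ gives
$$\|\Delta+Q\|^2\le2\tau\langle\nu+\zeta,\Delta+Q\rangle\le2\tau\varepsilon\,(2\|\Delta\|-9\|Q\|).$$
Thus $\|Q\|\le\frac29\|\Delta\|$. It follows that $(\frac79)^2\|\Delta\|^2\le4\tau\varepsilon\|\Delta\|$, and so $\|\Delta\|\le7\tau\varepsilon$. Since $f_0+\Delta\in\mathcal G$,
$$0\ge\ell_h(f)-\ell_h(f_0+\Delta)=\|Q\|^2-2\langle\tau(\nu+\zeta)-\Delta,\,Q\rangle\ge2\tau\varepsilon(9-7)\|Q\| .$$
Hence $Q=0$ and $f\in S$. ∎

**Proof of Proposition 2.3.** Write $\mathcal F'=\bigcup_iK_i$ with each $K_i$ compact in the uniform norm. Let $B$ range over the open $L^2$-balls with rational radius and center in a fixed countable dense set. Let $B'$ be the concentric closed ball of half the radius.

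Suppose that $f\in\mathcal F'$ is a local minimizer for $h$. Then, for some $i$ and $B$, it lies in $K=K_i\cap B'$ and minimizes $\ell_h$ on $G=\mathcal F\cap B$. So $h$ lies in one of countably many closed sets
$$Z=\{h:\operatorname{dist}(h,K)=\operatorname{dist}(h,G)\},\qquad K\neq\varnothing .$$
It suffices to show that each $Z$ has empty interior.

Suppose that $Z$ contains the ball of radius $\delta$ about $h_0$. The set $K$ is uniformly bounded and $\Gamma$ is closed and null. Hence $\Gamma$ has an open neighborhood $E$ in $X$ with $\|(h_0-f)1_E\|<\delta/3$ for all $f\in K$. Write $|v|=\|v1_{X\setminus E}\|$. Choose $f\in K$ minimizing $|h_0-f|$, and call the minimum $a$.

Let $(g_j)$ be the sequence associated with $f$. Only finitely many $g_j$ lie in $K$. Otherwise a subsequence would converge uniformly, necessarily to $f$, contradicting condition 1. So, for large $j$, the function $g=g_j$ satisfies
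$$g\in G\setminus K,\qquad g=f\text{ on }X\setminus E,\qquad\|g-f\|<\delta/3 .$$

We now move the target toward its minimizer, a device that goes back to Stechkin (1963). Pick $t\in(0,1)$ with $ta<\delta/3$, and set
$$h=(1-t)h_0+tf\ \text{ on }X\setminus E,\qquad h=g\ \text{ on }E .$$
Then $\|h-h_0\|<\delta$, so $h\in Z$. Thus some $\tilde f\in K$ satisfies $\|h-\tilde f\|\le\|h-g\|=(1-t)a$. On the other hand,
$$\begin{aligned}\|h-\tilde f\|^2&=(1-t)|h_0-\tilde f|^2+t|f-\tilde f|^2-t(1-t)a^2+\|(g-\tilde f)1_E\|^2\\&\ge(1-t)^2a^2+t|g-\tilde f|^2+\|(g-\tilde f)1_E\|^2 .\end{aligned}$$
Hence $\tilde f=g$ almost everywhere, and so on all of $X$ by continuity. This contradicts $g\notin K$. ∎

## B Proofs of the Polynomial Results

We use three standard facts about semialgebraic sets (van den Dries, 1998, Chapters 3, 6 and 7).

- **(S1)** A semialgebraic family of nonempty sets admits a semialgebraic choice of one point from each set.
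- **(S2)** A semialgebraic map on an open set is $C^1$ on a dense open semialgebraic subset.
- **(S3)** Let $U$ be an open ball, and partition $U\times(0,t_0)$ into finitely many semialgebraic sets. Then one of them contains $U'\times(0,t')$ for some open ball $U'$ and some $t'>0$.

Fact (S3) follows by taking the lowest band over an open cell in a cell decomposition.

### B.1 Two cubic neurons

Write $\Phi(c,z_1,z_2)=c+z_1^3+z_2^3$, so that $\mathcal G_r=\Phi(\mathbb R\times\mathcal P_r^2)$.

**Lemma B.1.** *Let $\sigma\in\Omega$.*

1. *The differential of $\sigma\mapsto f_\sigma$ is injective, with image $T_\sigma=\mathbb R\oplus g^2\mathcal P_{r+2}$.*
2. *The map $\Xi(\sigma,p)=(c,\ gu_1+u_2^2p,\ gu_2-u_1^2p)$, from $\Omega\times\mathcal P_{r-2}$ to $\mathbb R\times\mathcal P_r^2$, is a local diffeomorphism at $(\sigma,0)$.*

*Proof.* (1) The differential is $\dot c+g^2(3w\dot g+g\dot w)$, where $\dot g\in\mathcal P_{r-2}$ and $\dot w=3u_1^2\dot u_1+3u_2^2\dot u_2$. The products $u_1^3,u_1^2u_2,u_1u_2^2,u_2^3$ form a basis of $\mathcal P_3$. Hence $(\dot u_1,\dot u_2)\mapsto\dot w$ is an isomorphism onto $\mathcal P_3$.

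If $3w\dot g+g\dot w=0$, then $\dot g$ vanishes at all $r-1$ points $\xi_i$, so $\dot g=0$ and $\dot w=0$. Thus $(\dot g,\dot w)\mapsto3w\dot g+g\dot w$ is an injection between spaces of dimension $r+3$, and its image is $\mathcal P_{r+2}$.

(2) Both spaces have dimension $2r+3$. A vector in the kernel of the differential satisfies $\dot c=0$ and
$$\dot gu_1+g\dot u_1+u_2^2\dot p=0,\qquad\dot gu_2+g\dot u_2-u_1^2\dot p=0 .$$
At $\xi_i$, this is a linear system in $(\dot g(\xi_i),\dot p(\xi_i))$ with determinant $-w(\xi_i)\ne0$. So $\dot g=\dot p=0$, and then $\dot u_1=\dot u_2=0$. ∎

The next two lemmas exclude other branches of $\mathcal G_r$. Neither assumes that the parameters stay bounded.

**Lemma B.2.** *For all $\sigma=(c,g,u_1,u_2)$ in a dense subset of $\Omega$, the convergence $\Phi(c_j,z_{1,j},z_{2,j})\to f_\sigma$ implies $c_j\to c$.*

*Proof.* Suppose that the conclusion fails at every $\sigma$ in an open ball $U\subseteq\Omega$.

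*Step 1: a smooth family of approximations.* For each $\sigma\in U$, there is $\delta>0$ such that for every $t>0$ some $\theta=(\tilde c,z_1,z_2)$ satisfies
$$\|\Phi(\theta)-f_\sigma\|<t,\qquad|\tilde c-c|\ge\delta. \tag{2}$$
By (S1) and (S2), after shrinking $U$ we may take $\delta$ independent of $\sigma$. By (S1), choose a semialgebraic solution $\theta(\sigma,t)$ of (2). By (S2) and (S3), we may assume that it is $C^1$ on $U\times(0,t_0)$.

Let $E(\sigma,t)$ be a coordinate of $\Phi(\theta(\sigma,t))-f_\sigma$ in an orthonormal basis, so that $|E|<t$. Let $\partial$ be the partial derivative in one coordinate of $\sigma$. By (S3), after shrinking, either $|\partial E|\le\sqrt t$ throughout $U\times(0,t_0)$, or $|\partial E|>\sqrt t$ throughout. In the second case, the mean value theorem on a fixed segment of length $\lambda$ in $U$ gives $\lambda\sqrt t<2t$ for all small $t$, which is impossible.

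Repeat this for the finitely many pairs $(E,\partial)$, and then fix $\sigma\in U$. The differential $L_t$ of $\Phi(\theta(\cdot,t))$ at $\sigma$ converges, as $t\to0$, to a linear map with image $T_\sigma$. By the chain rule, the image of $L_t$ lies in
$$M_t=\mathbb R+z_1^2\mathcal P_r+z_2^2\mathcal P_r,\qquad\dim M_t\le2r+3,$$
where $(\tilde c,z_1,z_2)=\theta(\sigma,t)$.

*Step 2: further directions in the limit.* Normalize polynomials by their uniform norm on a compact interval containing all $\xi_i$. For small $t$ we have $z_1^3+z_2^3\ne0$, because $f_\sigma$ is not constant. Choose a sequence $t\to0$ along which the normalizations of
$$z_1+z_2,\qquad z_1^2-z_1z_2+z_2^2,\qquad z_1^2+z_2^2$$
converge to nonzero polynomials $A,B,Y$. We may also assume that $\tilde c\to c_\infty\in[-\infty,\infty]$. By (2), $c_\infty\ne c$.

The product of the first two polynomials is $\Phi(\theta)-\tilde c$. So $AB$ is a nonzero multiple of $f_\sigma-c_\infty$ if $c_\infty$ is finite, and a nonzero constant otherwise. Since $f_\sigma(\xi_i)=c$, in both cases $B(\xi_i)\ne0$ for all $i$. The inequalities
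$$\tfrac12(a^2+b^2)\le a^2-ab+b^2\le\tfrac32(a^2+b^2)\qquad(a,b\in\mathbb R)$$
give $0\le B\le3Y$ on $\mathbb R$. Hence $Y(\xi_i)\ne0$ for all $i$, and $Y$ is coprime to $g$.

*Step 3: a dimension count.* Let $Y_t$ be the normalization of $z_1^2+z_2^2$. The linear map
$$\mathbb R^{r+4}\oplus\mathcal P_r\to\mathcal P_{3r},\qquad(\dot\sigma,p)\mapsto L_t\dot\sigma+Y_tp$$
takes values in $M_t$, so its rank is at most $2r+3$. The same bound holds for its limit, whose image contains $g^2\mathcal P_{r+2}+Y\mathcal P_r$.

This sum is direct. Indeed, if $g^2$ divides $Yp$, then $g^2$ divides $p$, and $\deg g^2=2r-2>r$ forces $p=0$. So the sum has dimension $(r+3)+(r+1)=2r+4$, a contradiction. ∎

**Lemma B.3.** *Let $\sigma\in\Omega$, and suppose that $z_{1,j},z_{2,j}\in\mathcal P_r$ satisfy $z_{1,j}^3+z_{2,j}^3\to g^3w$. Then $(z_{1,j},z_{2,j})\to(gu_1,gu_2)$, after swapping the two entries for some indices $j$.*

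*Proof.* It suffices to show that every such sequence has a subsequence with this property. Let $\omega=e^{2\pi i/3}$, and let a bar denote conjugation of coefficients. Put $A_j=z_{1,j}+z_{2,j}$ and $B_j=z_{1,j}+\omega z_{2,j}$. Then
$$z_{1,j}^3+z_{2,j}^3=A_jB_j\bar B_j,\qquad A_j+\omega B_j+\bar\omega\bar B_j=0. \tag{3}$$
The corresponding identities hold for $A=g(u_1+u_2)$ and $B=g(u_1+\omega u_2)$.

The root of $u_1+\omega u_2$ is not real, because $u_1$ and $u_2$ have no common root. So $g^3w$ has the triple roots $\xi_i$, one simple real root, and one pair of simple nonreal roots.

Along a subsequence, write $A_j=\alpha_j\hat A_j$ and $B_j=\beta_j\hat B_j$, where $\alpha_j\in\mathbb R$, $\beta_j\in\mathbb C$, and $\hat A_j,\hat B_j$ converge to nonzero polynomials $\hat A,\hat B$. The product $\hat A\hat B\bar{\hat B}$ is proportional to $g^3w$, which has degree $3r$. So $\hat B$ has degree exactly $r$.

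Since $\hat B\bar{\hat B}$ divides $g^3w$, the real roots of $\hat B$ are simple and lie among the $\xi_i$. For the same reason, $\hat B$ has at most one nonreal root, counted with multiplicity. Hence $\hat B$ is proportional to $B$ or $\bar B$, and $\hat A$ is proportional to $A$. Swapping $z_{1,j}$ and $z_{2,j}$ replaces $B_j$ by $\omega\bar B_j$. After swapping and rescaling, we may therefore assume that $\hat A=A$ and $\hat B=B$. Then $\alpha_j|\beta_j|^2\to1$.

Divide the linear identity in (3) by $\alpha_j$. Since $B$ and $\bar B$ are linearly independent, the coefficients converge to those of $A+\omega B+\bar\omega\bar B=0$. Thus $\beta_j/\alpha_j\to1$, and so $\alpha_j^3\to1$. Therefore $A_j\to A$ and $B_j\to B$, which gives the claim. ∎

**Proof of Proposition 3.1.** We first compute the dimension. At $z_1=x^r$ and $z_2=(x-1)^r$, a vector in the kernel of $d\Phi$ satisfies
$$\dot c+3x^{2r}\dot z_1+3(x-1)^{2r}\dot z_2=0 .$$
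The derivative of $x^{2r}\dot z_1$ then has degree at most $3r-1$ and is divisible by $x^{2r-1}(x-1)^{2r-1}$, so it vanishes. Hence $\dot z_1=0$, and then $\dot z_2=0$ and $\dot c=0$. So $d\Phi$ is injective on a dense set, and
$$\dim\Phi(V)=2r+3\quad\text{for every open ball }V\subseteq\mathbb R\times\mathcal P_r^2. \tag{4}$$
In particular, $\dim\mathcal G_r=2r+3$.

Now choose $\sigma_0\in U$ as in Lemma B.2, and put $f_0=f_{\sigma_0}$. Using the polynomials and roots of $\sigma_0$, define $\nu\in\mathcal P_{3r}$ by
$$\langle\nu,f\rangle=-\sum_{i=1}^{r-1}\frac{f'(\xi_i)}{3(u_1u_2wg')(\xi_i)} .$$
Then $\nu\perp T_{\sigma_0}$ by Lemma B.1(1). Moreover, $\langle\nu,3u_1u_2wg\,p^2\rangle=-|p|^2$, where $|p|^2=\sum_ip(\xi_i)^2$ defines a norm on $\mathcal P_{r-2}$.

For $(\sigma,p)$ near $(\sigma_0,0)$, identity (1) gives $\Phi(\Xi(\sigma,p))=f_0+\Delta+Q$. Here
$$\Delta=f_\sigma-f_0,\qquad Q=3u_1u_2wg\,p^2+(u_2^6-u_1^6)p^3,$$
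and $Q$ is formed from the polynomials of $\sigma$. By continuity, there is $C>0$ such that, near $(\sigma_0,0)$,
$$\langle\nu,Q\rangle\le-\tfrac12|p|^2\qquad\text{and}\qquad\|Q\|\le C|p|^2 .$$
With $\varepsilon=1/(20C)$, we obtain $\langle\nu,Q\rangle\le-10\varepsilon\|Q\|$.

The map $\sigma\mapsto f_\sigma$ is an immersion and $\nu\perp T_{\sigma_0}$. Hence we also have $\langle\nu,\Delta\rangle\le\varepsilon\|\Delta\|$ for $\sigma$ near $\sigma_0$. Let $N\subseteq U\times\mathcal P_{r-2}$ be a compact neighborhood of $(\sigma_0,0)$ on which both inequalities hold.

By Lemma B.1(2), $\Xi(N)$ is a neighborhood of $\Xi(\sigma_0,0)$. By Lemmas B.2 and B.3, every sequence in $\mathcal G_r$ that converges to $f_0$ eventually lies in $\Phi(\Xi(N))$. So $\Phi(\Xi(N))$ is a compact neighborhood of $f_0$ in $\mathcal G_r$, and Proposition 2.2 applies. ∎

### B.2 Preferred subnetworks

For a linear functional $\lambda$ on $\mathcal P_N$, put $\hat\lambda(b)=\lambda((x+b)^N)$. This is a polynomial of degree at most $N$ in $b$, and it vanishes identically only if $\lambda=0$. Its coefficient of $b^N$ is $\lambda(1)$. It follows that
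$$1,\ (x+1)^N,\ \dots,\ (x+N)^N\quad\text{span }\mathcal P_N. \tag{5}$$
Indeed, if $\lambda$ annihilates these polynomials, then $\hat\lambda$ has degree less than $N$ and has $N$ roots.

Fix $n,q\ge2$. Consider the polynomials in $\mathcal P_{qn}$ that have $qn$ distinct real roots and can be written as
$$a_0+a_1y_1^q+\dots+a_qy_q^q,\qquad a_i\in\mathbb R,\ y_i\in\mathcal P_n. \tag{6}$$
Let $O$ be the interior of this set. It is invariant under multiplication by nonzero scalars.

**Lemma B.4.** *The set $O$ is nonempty.*

*Proof.* At $a_i=1$ and $y_i=(x+i)^n$, the image of the differential of (6) contains $(x+i)^{qn-n}\mathcal P_n$ for $i=1,\dots,q$. If $\lambda$ annihilates these spaces, then $\hat\lambda$ vanishes to order $n+1$ at $q$ points. Since $q(n+1)>qn$, we get $\lambda=0$. So the differential is surjective at this parameter, and hence on a dense set of parameters.

The Chebyshev polynomial $T_{qn}=T_q\circ T_n$ has $qn$ distinct real roots. By (5) with $N=q$, it has the form (6) with $y_i=T_n+i$. Perturb this parameter slightly to one where the differential is surjective. The resulting polynomial lies in $O$. ∎

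**Lemma B.5.** *Let $s\ge2$ and $r=qns$.*

1. *The set of products $P_1\cdots P_s$ with all $P_i\in O$ has nonempty interior in $\mathcal P_r$.*
2. *There is a nonempty open $U\subseteq\Omega$ such that, for each $\sigma\in U$, there are $P_1,\dots,P_{s+1}\in O$ with*
$$gu_1=P_1\cdots P_{s-1}P_s,\qquad gu_2=P_1\cdots P_{s-1}P_{s+1}.$$

*Proof.* Choose monic, pairwise coprime $P_1,\dots,P_s\in O$. A polynomial near their product has simple real roots near those of the product. Grouping these roots proves (1).

For (2), write $P_s=g_0\,(x-a)$. Set $g=P_1\cdots P_{s-1}g_0$, $u_1=x-a$ and $u_2=x-a'$. For $a'\ne a$ close to $a$, we have $g_0u_2\in O$. Also, $u_1u_2w$ is then close to $2(x-a)^5$, so it is nonzero at the roots of $g$. Thus $(0,g,u_1,u_2)$ lies in $\Omega$ and has the required factorizations. Grouping the roots of $g$ in the same way gives them for all nearby $\sigma$. ∎

**Proof of Theorem 3.2.** Take $s=2$ and $r=2qn$, so that $\mathcal F_m\subseteq\mathcal G_r$. By (5), the first layer can be fixed so that the pre-activations of the second layer are arbitrary elements of $\mathcal P_n$. Each element of $O$ is then an affine combination of $q$ second-layer neurons. The four neurons of the third layer can form two products, using
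$$4PP'=(P+P')^2-(P-P')^2 .$$

If $m'\ge3q$, Lemma B.5(2) shows that $\mathcal F_{m'}$ contains $\{f_\sigma:\sigma\in U\}$. Proposition 3.1 and Remark 2.1 give the global proximity bias. If $m=4q$, Lemma B.5(1) shows that the network realizes an open set of triples $(c,z_1,z_2)$. By (4), $\dim\mathcal F_{4q}=2r+3=4qn+3$.

It remains to bound $\dim\mathcal F_m$. A function in $\mathcal F_m$ is determined by the $m$ second-layer pre-activations in $\mathcal P_n$, together with the later weights and biases. The activations are homogeneous, so scalar factors can be pushed to the next layer. We may thus take each second-layer pre-activation on the unit sphere of $\mathcal P_n$. Likewise, we may take the incoming weights and bias of each neuron in layers three and four on the unit spheres of $\mathbb R^{m+1}$ and $\mathbb R^5$, respectively. A zero vector is replaced by a unit vector with zero outgoing weights. Counting also the three output parameters,
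$$\dim\mathcal F_m\le mn+4m+2\cdot4+3=m(n+4)+11 .\qquad∎$$

**Proof of Corollary 3.3.** For part 1, take $q=2$, $n=17$, $m=8$ and $m'=6$.

For part 2, take $q=2$, $m=8$ and $m'=7$. The codimension is at least $(8n+3)-(7n+39)=n-36$.

For part 3, take $n=17$ and any $q\ge2$. Then
$$\dim\mathcal F_{3q}\le63q+11<68q+3=\dim\mathcal F_{4q}.$$
So $\dim\mathcal F_{m-1}<\dim\mathcal F_m$ for some $3q<m\le4q$. For this $m$, we have $\dim\mathcal F_{m-1}\le68q+2\le69\deg\rho_2$. ∎

**Proof of Theorem 3.4.** Let $q=3$, $n=3^a$, $s=3^b$ and $r=3ns$, with $a,b\ge1$. Let $\mathcal F_m\subseteq\mathcal G_r$ be the model with activation $t^3$ and architecture
$$(1,\ \ 3,9,\dots,3^a,\ \ m,\ \ 8\cdot3^{b-1},\dots,8\cdot3,8,\ \ 2,\ \ 1).$$
By (5) and induction, layer $j\le a$ can compute the polynomials $(x+i)^{3^j}$ for $1\le i\le3^j$. The pre-activations of the layer of width $m$ are then arbitrary elements of $\mathcal P_n$. So three neurons of that layer suffice for any element of $O$.

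The next $b$ layers can form two products of $s$ factors each. They do so through ternary trees, using
$$24xyz=(x+y+z)^3-(x+y-z)^3-(x-y+z)^3+(x-y-z)^3 .$$

Put $\mathcal F=\mathcal F_{6s}$ and $\mathcal F'=\mathcal F_{3s+3}$. Lemma B.5(2), Proposition 3.1 and Remark 2.1 give global proximity bias toward $\mathcal F'$. Lemma B.5(1) and (4) give $\dim\mathcal F=6ns+3$. On the other hand,
$$\dim\mathcal F'\le(3s+3)(n+1)+C_b,$$
where $C_b$ counts the parameters after the pruned layer and does not depend on $a$.

As $a\to\infty$, the ratio of this bound to $\dim\mathcal F$ tends to $\frac12+\frac1{2s}$. The fraction of inactive neurons in the pruned layer is $\frac12-\frac1{2s}$. Choose $b$ with $\frac1{2s}<\varepsilon$, and then choose $a$ large. ∎

### B.3 Narrow layers

**Proof of Proposition 3.6.** In this proof, $\mathcal P_N$ consists of the polynomials of degree at most $N$ in $d_0$ variables. Put $R=r_1\cdots r_{k-1}$, with $R=1$ if $k=1$. We use two facts from [RAS, Lemmas B.4 and B.7]:

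- for a nonconstant polynomial $\rho$, the functions $\rho(y)$ with $y\in\mathcal P_N$ span $\mathcal P_{N\deg\rho}$;
- a constant function is a local minimizer of $\ell_h|_{\mathcal F}$ only if it equals $h$.

By the first fact and the width condition, the first $k-1$ layers can be fixed so that their outputs, together with $1$, span $\mathcal P_R$. Hence $\mathcal F'$ consists of the functions $G_\vartheta\circ y$. Here $y\in\mathcal P_R^{d_k-1}$ lists the pre-activations of layer $k$, and $G_\vartheta$ is the rest of the network, with parameters $\vartheta$.

Let $T$ be the image of the differential of $(y,\vartheta)\mapsto G_\vartheta\circ y$. Let $J$ be the Jacobian of the output with respect to the pre-activations of layer $k+1$. Its entries are polynomials in $y$. Switching on the spare neuron gives curves in $\mathcal F$ with velocities $\rho_k(y_0)Je_l$, for all $y_0\in\mathcal P_R$ and all standard basis vectors $e_l$. So, if $f=G_\vartheta\circ y$ is a local minimizer for $h$, then $h-f$ is orthogonal to
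$$W=T+\operatorname{span}\{pJe_l:\ p\in\mathcal P_{Rr_k},\ 1\le l\le d_{k+1}\}.$$

Suppose that there is proximity bias. By the second fact and (S1), on an open ball of targets we can choose a nonconstant local minimizer $f(h)\in\mathcal F'$ semialgebraically. We can also choose $(y,\vartheta)$ as a semialgebraic function of $f\in\mathcal F'$. After shrinking the ball, $(y,\vartheta)$ is $C^1$ in $h$, and $h\mapsto f(h)$ has constant rank. By the chain rule, this rank is at most $\dim T$.

Along a level set of $h\mapsto f(h)$, the space $W$ is fixed and $h\in f+W^\perp$. The codimension of the level set equals the rank, so the rank is at least $\dim W$. Hence $W=T$.

Fix one such $f$. Since it is nonconstant, $J(x_0)e_l\ne0$ for some $x_0\in\mathbb R^{d_0}$ and some $l$. The variety
$$V=\{x\in\mathbb C^{d_0}:y(x)=y(x_0)\}$$
is nonempty and is cut out by $d_k-1<d_0$ equations, so it is infinite.

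Elements of $T$ have the form $\dot G(y)+DG_\vartheta(y)\dot y$ with $\dot y\in\mathcal P_R^{d_k-1}$. On $V$, their coordinates agree with elements of $\mathcal P_R$. Also, $Je_l$ is a nonzero constant vector on $V$. Since $W=T$ and $Rr_k\ge R+1$, every element of $\mathcal P_{R+1}$ agrees on $V$ with an element of $\mathcal P_R$. By induction on the degree, so does every polynomial. The coordinate ring of $V$ is therefore finite-dimensional, so $V$ is finite, a contradiction. ∎

## C Proof of Theorem 4.1

Let $\theta\in\mathbb R^P$ be a parameter of the subnetwork. Write $\eta$ for the input of layer $k$, so that $\eta(x)=x$ if $k=1$. Write $z$ for the pre-activations of layer $k+1$. Then $z$ is a function of $\eta$, and $f_\theta=\Psi\circ z$, where $\Psi$ is the map computed by the remaining layers. If $k=L-1$, then $\Psi$ is the identity.

### C.1 Constant minimizers

The model $\mathcal F$ contains a function that is nonconstant on $X$. To see this, take two points of $X$ and a path of one neuron per layer. At each layer, an affine map can send two distinct values to points where the activation differs. Adjusting the output bias gives a nonzero $f_1\in\mathcal F$ with mean zero.

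Suppose that a constant $c$ is a local minimizer for $h$. Since $c+tf_1\in\mathcal F$ for all $t\in\mathbb R$, we get $\langle h,f_1\rangle=\langle h-c,f_1\rangle=0$. So these targets lie in a closed hyperplane, which is nowhere dense and null for every nondegenerate Gaussian measure. From now on, we consider only functions $f_\theta$ that are nonconstant on $X$.

### C.2 Cases (a) and (b)

Here $\Psi$ is $C^1$. Put $J=D\Psi\circ z$. We use the same test functions $\eta_i^{\,j}Je_l$ as [RAS].

**Lemma C.1.** *If $f_\theta$ is a local minimizer of $\ell_h|_{\mathcal F}$, then $h-f_\theta\perp\eta_i^{\,j}Je_l$ for all $i,l$ and all $j\ge0$.*

*Proof.* Let $\varphi=\rho_k(\langle a,\eta\rangle+b)$. The curve $t\mapsto\Psi(z+t\varphi e_l)$ lies in $\mathcal F$ and has derivative $\varphi Je_l$ at $t=0$, uniformly on $X$. So $h-f_\theta\perp\varphi Je_l$.

Since $\rho_k$ is continuous and not a polynomial, the functions $\rho_k(\langle a,\cdot\rangle+b)$ span a dense subspace of $C(\eta(X))$ (Leshno et al., 1993). The claim follows because $J$ is bounded on $X$. ∎

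**Lemma C.2.** *If $f_\theta$ is nonconstant on $X$, then there are $i$ and $l$ such that the functions $\eta_i^{\,j}Je_l$, $j\ge0$, are linearly independent in $\mathcal H$.*

*Proof.* A linear relation says that $p(\eta_i)Je_l=0$ almost everywhere, for a polynomial $p$. By continuity, this then holds on all of $X$. We choose $i$ and $l$ so that it forces $p=0$.

In case (a), the identity $Df_\theta=J\,Dz$ shows that some $Je_l$ is not identically zero. Also, some $\eta_i$ is nonconstant. The relation extends from $X$ to $\mathbb R^{d_0}$. Analytic functions on $\mathbb R^{d_0}$ form an integral domain, so $p(\eta_i)=0$ and hence $p=0$.

In case (b), choose a Lipschitz path $\gamma$ in $X$ along which $f_\theta$ is nonconstant. The maps $z\circ\gamma$ and $f_\theta\circ\gamma$ are Lipschitz. So at some time $t_0$, the derivative $(z\circ\gamma)'(t_0)$ exists and
$$J(\gamma(t_0))\,(z\circ\gamma)'(t_0)\ne0 .$$
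By continuity, some column $Je_l$ is nonzero along $\gamma$ throughout an interval around $t_0$. On this interval $z\circ\gamma$ is nonconstant, so some $\eta_i\circ\gamma$ takes infinitely many values there. All of them are roots of $p$, so $p=0$. ∎

Fix $\theta_0$ with $f_{\theta_0}$ nonconstant on $X$, and take $i,l$ from Lemma C.2. For $\theta$ near $\theta_0$, all pre-activations and features are Lipschitz in $\theta$, uniformly on $X$. The entries of $J$ are polynomials in the weights and in the values of $\rho_{k+1}',\dots,\rho_{L-1}'$ at the pre-activations. So there is $\alpha\in(0,1]$, independent of $j$, such that $f_\theta$ and
$$\chi_j(\theta)=\eta_i^{\,j}Je_l$$
are $\alpha$-Hölder functions of $\theta$ near $\theta_0$, with values in $\mathcal H$.

Choose $N>P/\alpha$, and a small closed ball $\Theta$ about $\theta_0$ on which $\chi_1,\dots,\chi_N$ remain linearly independent. Put
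$$Z=\{h:\ \text{for some }\theta\in\Theta,\ \langle h-f_\theta,\chi_j(\theta)\rangle=0\text{ for }j=1,\dots,N\}.$$
This set is closed, because $\Theta$ is compact. Countably many such balls cover the parameters under consideration. By Lemma C.1, the corresponding sets $Z$ contain every target that has a nonconstant local minimizer in $\mathcal F'$.

Let $h$ be distributed according to a nondegenerate Gaussian measure. For $\theta\in\Theta$, the vector $(\langle h-f_\theta,\chi_j(\theta)\rangle)_{j\le N}$ is Gaussian. Its covariance matrix is positive definite and continuous in $\theta$. Its density is therefore bounded uniformly in $\theta\in\Theta$.

Take an $\varepsilon$-net of $\Theta$ with $O(\varepsilon^{-P})$ points. If $h\in Z$ and $\|h\|\le R$, then at some point of the net all $N$ entries of this vector have absolute value at most $C_R\varepsilon^\alpha$. Hence
$$\Pr(h\in Z,\ \|h\|\le R)=O(\varepsilon^{\alpha N-P}).$$
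Letting $\varepsilon\to0$ and then $R\to\infty$ shows that $Z$ is null.

Nondegenerate Gaussian measures exist on the separable space $\mathcal H$, and they give positive mass to every ball (Bogachev, 1998). So the closed set $Z$ is also nowhere dense. Together with Section C.1, this proves cases (a) and (b).

### C.3 Case (c)

Let $\Gamma=X\cap\partial(\operatorname{conv}X)$, a closed null set. The nonconstant functions in $\mathcal F'$ form the union of the sets
$$\{f_\theta:\ |\theta|\le m,\ \operatorname{diam}f_\theta(X)\ge1/m\},\qquad m\ge1,$$
each of which is compact in the uniform norm. We verify the hypotheses of Proposition 2.3 for this union.

Let $f=\Psi\circ z$ be nonconstant on $X$. Then some coordinate $\kappa$ of $\eta$ is nonconstant on $X$. The function $\kappa$ is convex: it is linear if $k=1$, and it is $\rho_1$ composed with an affine function if $k=2$.

Let $M=\max_X\kappa$, attained at $x_0\in X$. By convexity, $M$ is also the maximum of $\kappa$ on $\operatorname{conv}X$. A convex function that attains its maximum at an interior point of a convex set is constant on that set. Hence
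$$\{x\in X:\kappa(x)=M\}\subseteq\Gamma. \tag{7}$$

Let $a_0$ be the value of $\rho_k$ on the given half-line, and choose $b$ with $\rho_k(b)\ne a_0$. For a suitable choice of sign, the function
$$\psi(t)=\frac{\rho_k(b\pm t)-a_0}{\rho_k(b)-a_0}$$
satisfies $\psi(0)=1$ and vanishes for all large $t$. In particular, it is bounded on $[0,\infty)$. Choose $x_1\in X$ with $f(x_1)\ne f(x_0)$, and define
$$g_j(x)=\Psi\Bigl(z(x)+\psi\bigl(j(M-\kappa(x))\bigr)\,\bigl(z(x_1)-z(x_0)\bigr)\Bigr).$$
This uses one extra neuron in layer $k$ and a change of bias in layer $k+1$, so $g_j\in\mathcal F$.

The functions $g_j$ are uniformly bounded on $X$. By (7), $M-\kappa$ has a positive lower bound on the part of $X$ outside any neighborhood of $\Gamma$. So $g_j=f$ there for all large $j$. Since $\mu(\Gamma)=0$, dominated convergence gives $g_j\to f$ in $L^2(\mu)$.

Finally, $g_j(x_0)=f(x_1)$, so
$$\|g_j-f\|_\infty\ge|f(x_1)-f(x_0)|>0\qquad\text{for all }j .$$
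Proposition 2.3 and Section C.1 now show that $\operatorname{Vor}^{\rm loc}_{\mathcal F}(\mathcal F')$ is meager. ∎
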